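# Continuous Robustness Analysis: Faster Algorithms and a Tight Bound on the Number of Breakpoints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *continuous robustness function* of a weighted matroid tells how far a given budget can raise the weight of a minimum weight base, when every element has a positive cost per unit of added weight. For $m$ elements and rank $n$, Frederickson and Solis-Oba showed that this function has at most $mn$ breakpoints. They computed it with $O(m^4n^4)$ independence tests, and for minimum spanning trees in $O(n^3m^2\log(n^2/m))$ time.

Three results are presented.

1. For every matroid, a randomized algorithm approximates the whole function within a factor $1\pm\varepsilon$ using $O(m\varepsilon^{-4}\log^4(mC/\varepsilon))$ independence tests, where $C$ is the ratio of the largest cost to the smallest. For minimum spanning trees this also bounds the running time.
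2. For minimum spanning trees, the function is computed exactly and deterministically in $O(nm^2\log(n^2/m+2))$ time, and in $m^{2+o(1)}$ time if the costs are integers of polylogarithmic length. For transversal matroids a factor of at least $n$ is saved over the earlier bound.
3. For $m\ge n\log n$, the function can have $\Omega(mn)$ breakpoints, even for minimum spanning trees with such costs. This answers a question of Frederickson and Solis-Oba in that range, and shows that the exponent 2 in $m^{2+o(1)}$ cannot be lowered.

## 1 INTRODUCTION

The robustness function of a minimization problem describes the worst effect that an adversary with a limited budget can have on the optimum. The adversary may spread the budget over all the input values at once. The function is therefore useful when many values are uncertain together, a situation that the tolerances of single elements do not capture. Since the right budget is seldom known in advance, one would like to have the whole function.

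Frederickson and Solis-Oba [8, 9] showed that for matroids the whole function can be computed in polynomial time. Their algorithms trace it from left to right and solve a ratio problem for each linear piece. We sweep over the weights instead of the budget. One step of our sweep can produce many pieces, and each step reuses the work of the preceding ones.

### 1.1 The Continuous Model

Let $M=(E,\mathcal I)$ be a matroid with $m\ge2$ elements, rank function $r$, and rank $n\ge1$. Each element $e$ has a weight $w(e)\ge0$ and a cost $c(e)>0$. Let $W(w)$ be the minimum weight of a base. The *robustness function* is

$$F_M(b)=\max\Big\{W(w+x)-W(w)\ \Big|\ x\ge0,\ \sum_e c(e)x(e)\le b\Big\},\qquad b\ge0 .$$

Elements of cost zero could be deleted at the outset, which only adds a constant, possibly infinite, to $F_M$. We write $c_{\min}$ for the smallest cost, and $\tau$ for the time of an independence test.

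Input graphs are connected and loopless, and may have parallel edges. For graphs, $n$ is the number of vertices. Arithmetic operations and biased coin flips take unit time. We write $a^+=\max\{a,0\}$.

### 1.2 Overview of Results

**Arbitrary matroids.** The general algorithm of [8] takes $O(m^5n^2+m^4n^4\tau)$ time. Let $C$ be the ratio of the largest cost to the smallest. We give an algorithm that makes $O(m\varepsilon^{-4}\log^4(mC/\varepsilon))$ independence tests. With probability at least $1-1/m$, it returns a function within a factor $1\pm\varepsilon$ of $F_M$ at all budgets simultaneously (Theorem 3.1). For $\varepsilon<1/3$, $\Omega(m)$ tests are necessary. Unlike the algorithm of [8], ours is approximate, and it reports the function without the weight increases that attain it.

**Minimum spanning trees.** We compute $F_M$ exactly with at most $m$ parametric maximum flow computations, in $O(nm^2\log(n^2/m+2))$ time (Theorem 4.1). This saves a factor of $n^2$ over [8, 9], which give the best bound for the whole function that we know of. For integer costs of polylogarithmic length the time drops to $m^{2+o(1)}$ (Theorem 4.2). Both algorithms are deterministic.

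**Transversal matroids.** For a bipartite graph with edge set $A$, we obtain the exact function in $O(m^2|A|\log(m^2/|A|+2))$ time (Theorem 5.1). The bound in [8] is $O(mn(m+n^2)|A|\log(m^2/|A|+2))$.

**Lower bounds.** In [8] it is suggested that the bound $mn$ on the number of breakpoints is not tight, and no graph with more than $m$ breakpoints was known to the authors. We show that the bound is tight up to a constant factor for graphs with $m\ge n\log n$ (Theorem 6.1). For $m=\Theta(n\log n)$ the output alone can therefore have size $m^{2-o(1)}$. For dense graphs we give conditional evidence for the exponent 2, by a reduction from the detection of 4-cliques (Theorem 6.2).

### 1.3 Related Work

#### 1.3.1 Continuous Robustness Problems

Jüttner [13] solved budgeted problems of this kind for a single budget by duality and parametric search. Our starting formula (3) is an instance of that duality. For a fixed multiplier the dual is essentially the reinforcement problem of Cunningham [5], later studied by Gabow [11] and Barahona [2]. Aissi, Attias, Chen, and Ravi [1] revisited the algorithm of [9] and studied integral increases.

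The numbers that we call densities are the critical values of the *principal partition* [10]. For one graph, Kolmogorov [15] computes them with $n$ parametric flows, adding one vertex at a time. Cen et al. [4] compute the corresponding hierarchy in $mn^{1+o(1)}$ time. We need the densities of up to $m$ nested graphs, and applying either method to each graph would lose a factor of about $n$ against our bounds. Our update combines Cunningham's edge-by-edge method with Kolmogorov's use of parametric flow. The additional idea is a labeled tree that can be rerooted at any vertex to give a dual solution for all parameter values.

Our approximation algorithm builds on Karger's sampling in matroids [14] and on Quanrud's count of light quotients [20]. Its bidding procedure is a variant of the matroid push-relabel methods of Frank and Miklós [7] and Quanrud [19]. Quanrud already combined truncated push-relabel with randomized rounding to approximate packing and covering problems. We need such a guarantee after every insertion, with an error relative to the missing rank rather than the total rank.

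Deriving lower bounds for insertion-only problems from 4-cliques is a known approach; see [21].

#### 1.3.2 Discrete Robustness Problems

The paper [8] also gives an $O(\log k)$-approximation for the largest minimum spanning tree weight obtainable by deleting $k$ edges. The ratio has since been lowered to 14 [24], to 4 [16], and to $2+\varepsilon$ [17]. Approximation of the increase in weight is studied in [18]. We do not consider that model here.

### 1.4 Presentation Overview

Section 2 expresses $F_M$ in terms of densities. Section 3 gives the approximation algorithm. Sections 4 and 5 give the exact algorithms for graphic and transversal matroids. Section 6 proves the lower bounds, and Section 7 lists open questions.

## 2 Matroid Preliminaries

### 2.1 Densities

Let $w_1<\dots<w_p$ be the distinct weights, and let $E_i$ be the set of elements of weight at most $w_i$. Put $\Delta_i=w_{i+1}-w_i$ for $i<p$ and $\Delta_p=\infty$, with the convention $\infty\cdot0=0$. For $S\subseteq E_i$ let $\mathit{drop}_i(S)=r(E_i)-r(E_i-S)$. For $\theta>0$ define

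$$\Phi_i(\theta)=\max_{X\subseteq E_i}\big(c(X)-\theta r(X)\big),\qquad D_i(\theta)=\max_{S\subseteq E_i}\big(\mathit{drop}_i(S)-c(S)/\theta\big).$$

Taking complements gives $\theta D_i(\theta)=\Phi_i(\theta)+\theta r(E_i)-c(E_i)$. The function $\Phi_i$ is convex and piecewise linear with integer slopes, and it is constant for $\theta\ge c(E)$. Also, $D_i(\theta)=0$ for $\theta\le c_{\min}$, because $\mathit{drop}_i(S)\le|S|$. Hence there are numbers $d_{ik}\in[c_{\min},c(E)]$ such that

$$D_i(\theta)=\sum_{k=1}^{r(E_i)}(1-d_{ik}/\theta)^+ .\tag{1}$$

We call them the *densities* of $E_i$. They are the points where the slope of $\Phi_i$ changes, each repeated according to the size of the change.

We use two standard facts about the polytope $\mathcal P_i$ spanned by the independent subsets of $E_i$ [6, 22]. First, for every vector $u\ge0$,

$$\max\{y(E_i)\mid y\in\mathcal P_i,\ y\le u\}=\min_{X\subseteq E_i}\big(r(X)+u(E_i-X)\big).\tag{2}$$

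Second, every vector of $\mathcal P_i$ lies below a vector of $\mathcal P_i$ whose coordinates sum to $r(E_i)$.

### 2.2 The Robustness Function in Terms of Densities

Let $D(\theta)=\sum_i\Delta_iD_i(\theta)$.

**Lemma 2.1** *For every $\theta>0$, $\ \sup_{x\ge0}\big(W(w+x)-W(w)-c\cdot x/\theta\big)=D(\theta)$.*

**Proof.** Let $E(t)=\{e\mid w(e)\le t\}$ and $X(t)=\{e\mid w(e)+x(e)\le t\}$. The greedy algorithm shows that $W(w)=\int_0^\infty(n-r(E(t)))\,dt$, and likewise for $w+x$. So the expression in the lemma equals

$$\int_0^\infty\Big(r(E(t))-r(X(t))-c\big(E(t)-X(t)\big)/\theta\Big)\,dt,$$

which is at most $D(\theta)$.

The function $\varphi(X)=c(X)-\theta r(X)$ is supermodular, so it has a largest maximizer $X_i$ among the subsets of $E_i$. We have

$$\varphi(X_i\cup X_{i+1})\ge\varphi(X_{i+1})+\varphi(X_i)-\varphi(X_i\cap X_{i+1})\ge\varphi(X_{i+1}),$$

and thus $X_i\subseteq X_{i+1}$. Raise each $e\in X_p$ to the first weight $w_i$ with $e\in X_i$. If $D_p(\theta)=0$, then $X_p=E$ and these increases attain $D(\theta)$. If $D_p(\theta)>0$, raising $E-X_p$ to a large common weight makes the expression arbitrarily large. □

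Let $\sigma$ be the smallest density of $E_p=E$.

**Lemma 2.2** *For every $b\ge0$,*

$$F_M(b)=\min_{\theta>0}\big(b/\theta+D(\theta)\big),\tag{3}$$

*and the minimum is attained at a density. The slopes of $F_M$ are exactly the numbers $1/d_{ik}$ with $d_{ik}\le\sigma$. Given all the densities, $F_M$ can be constructed in $O(mn\log m)$ time.*

**Proof.** The value $F_M(b)$ is the optimum of a feasible and bounded linear program. Dualize its budget constraint with multiplier $1/\theta$ and apply Lemma 2.1. This gives (3), since the multiplier zero yields an infinite value.

By (1), the right side of (3) is also the dual of the fractional knapsack problem

$$\max\Big\{\sum z_{ik}\ \Big|\ \sum d_{ik}z_{ik}\le b,\ \ 0\le z_{ik}\le\Delta_i\Big\}.$$

This problem is solved by filling the variables in order of increasing density, until an unbounded variable of density $\sigma$ is reached. The density of the variable being filled is an optimal $\theta$. There are at most $mn$ densities to sort. □

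## 3 Approximating the Robustness Function of a Matroid

By (3), it is enough to estimate $D(\theta)$ on a geometric grid. For one value of $\theta$, we estimate all of $D_1(\theta),\dots,D_p(\theta)$ in a single pass over the elements.

### 3.1 The General Algorithm

Let $0<\varepsilon<1$ and $\eta=\varepsilon/3$. Let $\Theta$ consist of the numbers $c_{\min}(1-\eta)^{-k}$, $k=0,1,\dots$, that are at most $c(E)$. Put

$$\delta=\frac1{3|\Theta|m^2},\qquad K=\Big\lceil\frac4{\eta^2}\ln\frac{(m+1)^2}{\delta}\Big\rceil,\qquad K'=\frac K{(1-\eta)^2},\qquad R=\Big\lceil\frac{\ln(Kn)}\eta\Big\rceil+2 .$$

The algorithm, shown in Figure 1, keeps $K$ independent sets $I_1,\dots,I_K$. Each element $e$ has a random *quota* $q(e)$ and tries to enter that many sets. To do so it makes *offers* $(h,j)$, with $1\le h\le R$ and $1\le j\le K$, in lexicographic order. Offer $(h,j)$ asks for a place in $I_j$ with *bid* $h$. An element makes each offer at most once during the whole pass.

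```
Algorithm bid(M, θ)
  For each e, independently round K'c(e)/θ up or down to an
     integer q(e) with expectation K'c(e)/θ.
  I_1, ..., I_K ← ∅
  for i = 1 to p do
     while some e in E_i lies in fewer than q(e) sets
           and has an unused offer do
        Let (h, j) be the next offer of e.
        if e is in I_j then raise its bid in I_j to h
        else
           Add e to I_j with bid h.
           If I_j now contains a circuit, remove from I_j
              an element of smallest bid in that circuit.
        end if
     end while
     def_i(θ) ← r(E_i) − (|I_1| + ... + |I_K|)/K
  end for
  Output def_1(θ), ..., def_p(θ).
```

Figure 1: Algorithm *bid*.

### 3.2 Correctness of the General Algorithm

Fix $\theta$ and $i$, and consider the moment when $\mathit{def}_i=\mathit{def}_i(\theta)$ is computed. The first lemma holds for every choice of quotas.

**Lemma 3.1** *Every $S\subseteq E_i$ satisfies $\mathit{def}_i\ge\mathit{drop}_i(S)-q(S)/K$. Some $S\subseteq E_i$ satisfies $\mathit{def}_i\le\mathit{drop}_i(S)-(1-\eta)q(S)/K$.*

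**Proof.** No element $e$ lies in more than $q(e)$ sets. So $\sum_j|I_j|\le Kr(E_i-S)+q(S)$, which is the first claim.

Let $I_j^h$ be the set of members of $I_j$ with bid at least $h$. A removed element is spanned by remaining members whose bids are no smaller than its own. Hence the span of $I_j^h$ never shrinks, and it contains every element that has made offer $(h,j)$.

Let $S_h$ be the set of elements of $E_i$ that still have an unused offer with bid at most $h$. Then $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_R$. Since the while-loop has ended, each $e\in S_R$ lies in exactly $q(e)$ sets. In particular, $q(S_R)\le Kn$.

For $1\le h\le R$, every set $I_j^h$ spans $E_i-S_h$ and is disjoint from $S_{h-1}$. Therefore

$$Kr(E_i-S_h)\le\sum_j|I_j|-q(S_{h-1}),$$

that is, $\mathit{def}_i\le\mathit{drop}_i(S_h)-q(S_{h-1})/K$. It remains to find $h$ with $q(S_{h-1})\ge(1-\eta)q(S_h)$. If there were none, we would have $q(S_1)\ge1$ and $q(S_R)\ge(1-\eta)^{-(R-1)}>Kn$, a contradiction. □

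Call a nonempty set $S\subseteq E_i$ a *cut* if $E_i-S$ is a flat of the restriction $M|E_i$. Every cut has $\mathit{drop}_i(S)\ge1$. The next lemma uses the random contraction argument of [14, 20].

**Lemma 3.2** *Let $a\ge0$ be a vector with $a(S)\ge\mathit{drop}_i(S)$ for all $S\subseteq E_i$. For every integer $\alpha\ge1$, at most $(m+1)^{2\alpha}$ cuts have $a(S)\le\alpha$.*

**Proof.** Start with $J=\emptyset$. While $k=r(E_i)-r(J)$ exceeds $\alpha$, add to $J$ an element of $E_i$ outside its span, chosen with probability proportional to $a$. The eligible elements have total $a$-value at least $k$. So the final $J$ avoids a given cut $S$ with $a(S)\le\alpha$ with probability at least

$$\prod_{k=\alpha+1}^{r(E_i)}(1-\alpha/k)\ \ge\ m^{-\alpha}.$$

On the other hand, a flat containing the final $J$ is spanned by $J$ and at most $\alpha$ further elements. So $J$ avoids at most $(m+1)^\alpha$ cuts. Taking the expected number of avoided cuts gives the bound. □

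**Lemma 3.3** *With probability at least $1-3\delta$,*

$$(1-\eta)\,D_i\big((1-\eta)^3\theta\big)\ \le\ \mathit{def}_i(\theta)\ \le\ \frac{D_i(\theta)}{1-\eta}.$$

**Proof.** We begin with the upper bound. Let $u=c/\theta$. By (2), some $y\in\mathcal P_i$ has $y\le u$ and $y(E_i)=r(E_i)-D_i(\theta)$. Choose $z\ge0$ with $y+z\in\mathcal P_i$ and $z(E_i)=D_i(\theta)$, and put $a=u+z$. Then $a(S)\ge(y+z)(S)\ge\mathit{drop}_i(S)$ for all $S\subseteq E_i$.

Let $S$ be a cut and let $\alpha=\lceil a(S)\rceil\le2a(S)$. The variable $q(S)+K'z(S)$ has mean $K'a(S)$. After its constant part is split into pieces, it is a sum of independent variables with values in $[0,1]$. By the Chernoff bound, the inequality

$$q(S)+K'z(S)\ge(1-\eta)K'a(S)\tag{4}$$

fails with probability at most $e^{-\eta^2K\alpha/4}\le\delta^\alpha(m+1)^{-2\alpha}$. By Lemma 3.2, inequality (4) holds for all cuts, except with probability $\sum_{\alpha\ge1}\delta^\alpha\le2\delta$. Multiplying (4) by $(1-\eta)/K$ gives

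$$\frac{(1-\eta)q(S)}K\ \ge\ a(S)-\frac{z(S)}{1-\eta}\ \ge\ \mathit{drop}_i(S)-\frac{D_i(\theta)}{1-\eta}.$$

The outer inequality extends to every $S\subseteq E_i$. Indeed, removing from $S$ the elements spanned by $E_i-S$ preserves $\mathit{drop}_i(S)$, does not increase $q(S)$, and leaves a cut or the empty set. The second part of Lemma 3.1 now gives the upper bound.

For the lower bound let $\theta'=(1-\eta)^3\theta$. Since $\mathit{def}_i\ge0$, we may assume that $D_i(\theta')>0$. Let $S$ attain $D_i(\theta')$, and let $k=\mathit{drop}_i(S)\ge1$. The mean of $q(S)$ is $\mu=(1-\eta)Kc(S)/\theta'\le Kk$. By the Chernoff bound, $q(S)\le\mu+\eta Kk$ except with probability $e^{-\eta^2Kk/3}\le\delta$. The first part of Lemma 3.1 then gives

$$\mathit{def}_i\ge(1-\eta)k-\mu/K=(1-\eta)D_i(\theta').\qquad\square$$

**Theorem 3.1** *Let $0<\varepsilon<1$, let $C$ be the ratio of the largest cost to the smallest, and let $Z=m\varepsilon^{-4}\log^4(mC/\varepsilon)$. With $O(Z)$ independence tests and in $O(Z(\tau+n))$ time, one can compute a concave piecewise linear function $\tilde F$ such that, with probability at least $1-1/m$,*

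$$(1-\varepsilon)F_M(b)\le\tilde F(b)\le(1+\varepsilon)F_M(b)\qquad\text{for all } b\ge0 .$$

*For the graphic matroid of a given graph, the running time is $O(Z)$.*

**Proof.** Run *bid* for each $\theta\in\Theta$, and set

$$\tilde F(b)=\min_{\theta\in\Theta}\Big(b/\theta+\sum_i\Delta_i\,\mathit{def}_i(\theta)\Big).$$

With probability at least $1-1/m$, the bounds of Lemma 3.3 hold for all $i$ and $\theta$. Assume that they do.

With $\theta'=(1-\eta)^3\theta$, the term for $\theta$ is at least $(1-\eta)^3(b/\theta'+D(\theta'))$. By (3) this is at least $(1-\varepsilon)F_M(b)$. Conversely, let $\theta^*$ be a density attaining the minimum in (3), and choose $\theta\in\Theta$ with $(1-\eta)\theta^*\le\theta\le\theta^*$. Since $D$ is non-decreasing, the term for $\theta$ is at most $F_M(b)/(1-\eta)\le(1+\varepsilon)F_M(b)$.

The total number of offers is at most $mKR|\Theta|=O(m\varepsilon^{-4}\log^3(mC/\varepsilon))$. Keep each $I_j$ sorted by decreasing bid. When adding $e$ creates a circuit, find by binary search the shortest prefix of the old set that is dependent together with $e$. If the prefix is empty, then $e$ is a loop. Otherwise either $e$ or the last element of the prefix has the smallest bid in the circuit. So an offer takes $O(\log m)$ tests, with $O(n)$ other work per test. The greedy algorithm finds all ranks $r(E_i)$ with $m$ further tests.

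For a graph, store each forest $I_j$ as a dynamic tree structure [23]. An offer is then a path-minimum query and a constant number of updates, and takes $O(\log n)$ time. □

Linear dependence on $m$ is necessary. Take a matroid of rank one with equal weights and unit costs. Then $F_M(b)=b$ if exactly one element is not a loop, and $F_M(b)=b/2$ if exactly two are not loops. Only tests of singletons give information. For $\varepsilon<1/3$ the two cases must be distinguished, which takes $\Omega(m)$ tests even with randomization.

## 4 The Exact Robustness Function for Minimum Spanning Trees

By Lemma 2.2, we need the densities of a graph whose edges arrive in order of weight. We show that each arrival can be handled by one parametric flow computation.

### 4.1 Parametric Minimum Cuts

Consider a network with $n'$ vertices and $m'\ge n'$ arcs, and a parameter $\lambda$ in a closed bounded interval. Each vertex has at most one arc from the source and one arc to the sink. Capacities are non-decreasing in $\lambda$ on arcs from the source, non-increasing on arcs to the sink, and constant elsewhere. Let $X(\lambda)$ be the largest source side of a minimum cut.

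Gallo, Grigoriadis, and Tarjan [12] show that $X(\lambda)$ grows with $\lambda$. They give two algorithms, each taking $O(n'm'\log(n'^2/m'+2))$ time. The first finds $X(\lambda)$ and its capacity at $O(n')$ given values of $\lambda$. The second applies to linear capacities and finds all breakpoints of the minimum cut capacity, of which there are fewer than $n'$. We need a small extension, of the kind used in [15].

**Lemma 4.1** *Suppose that every capacity is continuous and has at most two linear pieces. Within the same time bound one can compute the minimum cut capacity as a function of $\lambda$ and, for each vertex, the first $\lambda$, if any, at which it belongs to $X(\lambda)$.*

**Proof.** Run the first algorithm at the ends of the interval and at the $O(n')$ values where a capacity changes slope. Between consecutive values $\lambda'<\lambda''$ all capacities are linear, and only the vertices of $X(\lambda'')-X(\lambda')$ are undecided. If there are any, merge the other vertices into the source or the sink and run the second algorithm. The undecided sets are disjoint, and $x\log(n'^2/x+2)$ increases with $x$. So these runs together meet the time bound, and they give $O(n')$ further values.

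Between two consecutive values found so far, all cut capacities are linear, and so is their minimum. A cut that is minimum at an interior point is therefore minimum on the whole closed subinterval. Hence a vertex can first enter $X(\lambda)$ only at one of these values. One more run of the first algorithm completes the computation. □

### 4.2 Density Trees

In this subsection $G=(V,E)$ is the graph of the edges that have arrived, and it may be disconnected. Let $E[X]$ be the set of edges with both ends in $X$. For a partition $P$ of $V$, put

$$\mathit{val}_\theta(P)=\sum_{A\in P}\big(c(E[A])-\theta(|A|-1)\big).$$

The function $\Phi$ of $G$, defined in Section 2.1, equals $\max_P\mathit{val}_\theta(P)$.

Let $T$ be a tree on $V$, not necessarily a subgraph of $G$, with non-negative edge labels. Let $P_\theta$ be the partition of $V$ into the components formed by the edges of label at least $\theta$. We call $T$ a *density tree* of $G$ if $P_\theta$ maximizes $\mathit{val}_\theta$ for every $\theta>0$.

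For such a tree, the slope of $\Phi$ at a value $\theta$ that is not a label is minus the number of labels above $\theta$. Since $\Phi$ vanishes for large $\theta$,

$$\Phi(\theta)=\sum_{\text{labels }\ell}(\ell-\theta)^+ .\tag{5}$$

So the positive labels are exactly the densities of $G$.

Root $T$ at any vertex $u$, and let $\ell_z$ be the label of the edge from $z\ne u$ to its parent. Define

$$y_\theta(u)=\theta,\qquad y_\theta(z)=\max\{\theta,\ell_z\}\quad(z\ne u).$$

The *excess* of a set $X\subseteq V$ is $\mathit{ex}(X)=c(E[X])-y_\theta(X)+\theta$. By (5), $y_\theta(V)=n\theta+\Phi(\theta)$. Hence every partition $P$ satisfies

$$\mathit{val}_\theta(P)=\Phi(\theta)+\sum_{A\in P}\mathit{ex}(A).\tag{6}$$

**Lemma 4.2** *For every root $u$ and every $\theta>0$, all nonempty sets have excess at most zero, and the parts of $P_\theta$ have excess zero.*

**Proof.** Fix $X\ne\emptyset$, and let $k(s)$ be the number of parts of $P_s$ that meet $X$.

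Consider a positive label $s$. Let $P_s^+$ be the partition given by the labels larger than $s$, and let $k^+(s)$ be the number of its parts that meet $X$. By continuity, $P_s^+$ also maximizes $\mathit{val}_s$. Inside each part of $P_s$, merge the parts of $P_s^+$ that meet $X$. This lowers the number of parts by $k^+(s)-k(s)$ and cannot increase $\mathit{val}_s$. Therefore the edges of $E[X]$ that lie within a part of $P_s$, but not within a part of $P_s^+$, cost at most $s(k^+(s)-k(s))$ in total.

Costs are positive, so every edge lies within a part of $P_s$ when $s$ is small enough. No edge does when $s$ is large. Summing over the distinct positive labels gives

$$c(E[X])\le\sum_s s\big(k^+(s)-k(s)\big)=\int_0^\infty\big(|X|-k(s)\big)\,ds .$$

The integrand is at most $|X|-1$. Moreover, every vertex $z$ in a part of $P_s$, except the one nearest to the root, has $\ell_z\ge s$. So the integrand is also at most the number of vertices $z\in X-\{u\}$ with $\ell_z\ge s$. Using the first bound for $s\le\theta$ and the second for $s>\theta$, we obtain

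$$c(E[X])\le\theta(|X|-1)+\sum_{z\in X-\{u\}}(\ell_z-\theta)^+=y_\theta(X)-\theta .$$

This is the first claim. By (6), the excesses of the parts of $P_\theta$ sum to zero, so each of them is zero. □

Now let $G'=(V,E')$ arise from $G$ by adding one or more edges incident to $u$. Keep the same $y_\theta$, and put $\mathit{ex}'(X)=c(E'[X])-y_\theta(X)+\theta$. This function is supermodular. Let $X_\theta$ be its largest maximizer among the sets that contain $u$.

**Lemma 4.3** *The set $X_\theta$ is a union of parts of $P_\theta$. Merging these parts gives an optimal partition for $G'$ at $\theta$.*

**Proof.** Let $A\in P_\theta$ meet $X=X_\theta$. The difference $\mathit{ex}'-\mathit{ex}$ is monotone under inclusion, and $\mathit{ex}$ is supermodular. With Lemma 4.2 this gives

$$\mathit{ex}'(X\cup A)-\mathit{ex}'(X)\ \ge\ \mathit{ex}(X\cup A)-\mathit{ex}(X)\ \ge\ \mathit{ex}(A)-\mathit{ex}(A\cap X)\ \ge\ 0 .$$

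Since $X$ is the largest maximizer, $A\subseteq X$.

As in (6), the value of a partition $P$ in $G'$ is $\Phi(\theta)+\sum_{A\in P}\mathit{ex}'(A)$, where $\Phi$ still refers to $G$. A part that does not contain $u$ contains no new edge, so its term is at most zero. Thus no partition has value above $\Phi(\theta)+\mathit{ex}'(X_\theta)$. The merged partition attains this value, because its other parts have excess zero. □

### 4.3 The Algorithm

Build a network with source $u$ and a new sink. Each edge of $G'$ gives two opposite arcs whose capacity is its cost. Let $\deg(z)$ be the total cost of the edges at $z$ in $G'$. For each $z\ne u$, add an arc from $u$ to $z$ of capacity $\deg(z)$, and an arc from $z$ to the sink of capacity $2y_\theta(z)$. Merge parallel arcs.

The edges leaving a set $X$ cost $\sum_{z\in X}\deg(z)-2c(E'[X])$. So the cut with source side $X\ni u$ has capacity $2c(E')-2\mathit{ex}'(X)$, and $X_\theta$ is the largest source side of a minimum cut.

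For $\theta>c(E')$ we have $X_\theta=\{u\}$. Apply Lemma 4.1 with $\lambda=-\theta$ and $0\le\theta\le c(E')+1$. It yields numbers $t_z\ge0$ such that, for every $\theta>0$ and $z\ne u$, we have $z\in X_\theta$ if and only if $\theta\le t_z$. Figure 2 shows how these numbers are used.

```
Algorithm grow_tree(G)
  Let T be any tree on V, with all labels 0.
  for i = 1 to p do
     for each edge of weight w_i do
        Insert the edge, and root T at one of its ends, u.
        Compute t_z for all z ≠ u.
        Add to T an edge uz with label t_z, for all z ≠ u.
        Replace T by a maximum spanning tree of the result.
     end for
     Record the positive labels of T as the densities of E_i.
  end for
  Output the function given by Lemma 2.2.
```

Figure 2: Algorithm *grow_tree*.

**Theorem 4.1** *Algorithm grow_tree computes all breakpoints of the robustness function for minimum spanning trees in $O(nm^2\log(n^2/m+2))$ time.*

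**Proof.** The initial tree is a density tree of the graph without edges. Suppose that $T$ is a density tree before an insertion. After the edges $uz$ are added, the edges of label at least $\theta$ form exactly the partition of Lemma 4.3. A maximum spanning tree has the same components at every threshold. So the new $T$ is a density tree, and correctness follows from (5) and Lemma 2.2.

Each of the $m$ insertions uses Lemma 4.1 on a network with $n+1$ vertices and $O(m)$ arcs. This dominates the remaining work. All positive labels are densities, so their lengths do not accumulate from one insertion to the next. □

Lemma 4.3 allows edges of equal weight with a common end to be inserted together. So $\min\{m,pn\}$ parametric flow computations suffice. For $p=1$ this recovers the bound of [15].

### 4.4 A Faster Algorithm for Integer Costs

**Theorem 4.2** *Suppose that the costs are integers between 1 and $C$. The robustness function for minimum spanning trees can be computed with $O(m\log(mC))$ maximum flow computations and $O(m^2\log(mC))$ further operations. Each network has $O(m)$ arcs and integer capacities of $O(\log(mC))$ bits. If $\log C$ is polylogarithmic in $m$, the total time is $m^{2+o(1)}$, deterministically.*

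**Proof.** We find the numbers $t_z$ of one insertion by simultaneous bisection.

A positive $t_z$ is the threshold at which $z$ separates from $u$ in the new tree. So it is a label of that tree, and hence a density of $G'$. A density is the point where two lines $c(X)-\theta r(X)$ meet. It is therefore a fraction with denominator less than $n$, and its value is at most $mC$.

Give every $z\ne u$ the interval $[0,2^k)$, where $2^k$ is the first power of two above $mC$. Each round halves all the intervals, keeping $t_z$ in the interval of $z$. After $O(\log(mC))$ rounds their length is below $1/n^2$, and each $t_z$ is recovered by continued fractions.

In a round, let $U$ be the set of vertices holding a given interval, and let $\theta$ be its midpoint. We must find $U\cap X_\theta$. Vertices with higher intervals lie in $X_\theta$, and we merge them into the source. Vertices with lower intervals lie outside $X_\theta$, and we merge them into the sink. We also contract every edge of the old tree $T$ that has label at least $\theta$ and an end in $U$. By Lemma 4.3, none of these operations merges a vertex of $X_\theta$ with a vertex outside it. So $X_\theta$ still gives the largest source side of a minimum cut. Discard loops and arcs between the source and the sink.

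Every remaining inner node is a whole part $A$ of $P_\theta$. By Lemma 4.2, its arc to the sink has capacity $2y_\theta(A)=2\theta+2c(E[A])$. Thus all capacities become integers of $O(\log(mC))$ bits after scaling by a power of two.

This network is built in time linear in the number of edges of $G'$ and $T$ incident to $U$. The sets $U$ of one round are disjoint, so their networks have total size $O(m)$. Identify their sources, identify their sinks, and compute one maximum flow. The nodes that cannot reach the sink in the residual network give all the required sets.

The last claim follows from the deterministic maximum flow algorithm of [3]. It takes $m^{1+o(1)}$ time for polynomially bounded integer capacities, and hence, by capacity scaling, for capacities of polylogarithmic length. □

## 5 Transversal Matroids

Let $M$ be defined by a bipartite graph with sides $E$ and $U$ and edge set $A$. A subset of $E$ is independent if some matching covers it. Let $\mathcal N(e)$ be the set of neighbors of $e$. We discard isolated elements. By the Mendelsohn–Dulmage theorem [22], we may also discard the vertices of $U$ missed by a fixed maximum matching. Then $|U|=n\le m\le|A|$.

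**Theorem 5.1** *All breakpoints of the robustness function of a transversal matroid can be computed in $O(m^2|A|\log(m^2/|A|+2))$ time.*

**Proof.** By König's theorem,

$$r(X)=\min_{Y\subseteq U}\big(|Y|+|\{e\in X\mid\mathcal N(e)\not\subseteq Y\}|\big).$$

Put $\lambda=1/\theta$. Minimizing over $X$ for each fixed $Y$ gives

$$r(E_i)-D_i(\theta)=\min_{X\subseteq E_i}\big(r(X)+\lambda c(E_i-X)\big)=\min_{Y\subseteq U}\Big(|Y|+\sum_{e\in E_i:\ \mathcal N(e)\not\subseteq Y}\min\{1,\lambda c(e)\}\Big).$$

The right side is the minimum cut capacity of a network like the one used in [8]. The source has an arc of capacity $\min\{1,\lambda c(e)\}$ to each $e\in E_i$. The edges of $A$ are directed toward $U$ and have infinite capacity. Each vertex of $U$ has an arc of capacity 1 to the sink.

Lemma 4.1, applied on $0\le\lambda\le1+1/c_{\min}$, computes this function in $O(m|A|\log(m^2/|A|+2))$ time. By (1), its slope falls by $kd$ at $\lambda=1/d$ exactly when $d$ is a density of multiplicity $k$. We repeat this for the $p\le m$ sets $E_i$ and apply Lemma 2.2. □

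## 6 Lower Bounds

By Lemma 2.2, the number of breakpoints of $F_M$ equals the number of distinct densities below $\sigma$. We build a graph in which a constant number of new edges, on average, creates $\Omega(n)$ new densities. Two rules will let us read off the densities.

**Lemma 6.1** *Neither of the following operations changes the densities of a graph that lie in an open interval $(\alpha,\beta)$:*

1. *contracting the edges between two vertices, if their total cost is at least $\beta$;*
2. *deleting a vertex whose edges have total cost at most $\alpha$.*

**Proof.** Loops add a constant to $\Phi$ and can be ignored. Let $\alpha<\theta<\beta$ and consider $c(X)-\theta r(X)$.

In the first case, adding all the given edges to $X$ does not lower this value. So contracting them changes $\Phi$ by a linear function on the interval.

In the second case, if $X$ has edges at the vertex, removing them lowers the rank by at least one and the cost by at most $\alpha$. So deleting the vertex does not change $\Phi$ on the interval. □

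In a star with parallel edges, the densities are the total costs of the bundles of parallel edges.

### 6.1 A Binary Counter

Let $N\ge2$, $Q\ge1$, and $\gamma_0\ge1$ be integers. Put $h=\lceil\log_2N\rceil$ and $\gamma_j=\gamma_0(N+2)^j$. Write each integer $s\ge0$ as $\sum_{j=0}^hs_j2^j$, where $s_j\in\{0,1\}$ for $j<h$ and the top digit $s_h$ is unrestricted. Define

$$\beta_s=\gamma_h+\sum_{j=0}^hs_j\gamma_j .$$

The graph has a *root*, $N$ *workers*, and *controls* $z_0,\dots,z_{h-1}$. An edge incident to the root is a *root edge*. Edges are added in stages, and those of stage $s$ have weight $s$.

- In stage 0, each worker receives a root edge of cost $\gamma_h$ and, for every $j<h$, an edge of cost $\gamma_j$ to $z_j$.
- In a stage $0<s<Q$ with $s$ divisible by $2^h$, each worker receives another root edge of cost $\gamma_h$.
- In any other stage $0<s<Q$, let $j$ be the position of the lowest nonzero digit of $s$. Control $z_j$ receives a root edge that brings the total cost of its root edges to $\beta_s+\gamma_j$.
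- In stage $Q$, every vertex other than the root receives a root edge of cost $\beta_Q$.

The graph has $O(N)$ vertices and $O(Q+N\log N)$ edges. By Lemma 6.1(1), the last stage ensures that $\sigma\ge\beta_Q$.

**Lemma 6.2** *For all $s$ we have $\beta_{s+1}\ge\beta_s+\gamma_0$. After stage $s<Q$, if $s_j=1$ then the root edges of $z_j$ cost at least $\beta_s+\gamma_0$ in total, and if $s_j=0$ then all edges of $z_j$ cost at most $\beta_s$ in total.*

**Proof.** Let $j<h$. If $s_j=0$, then $\beta_{s+2^j}-\beta_s=\gamma_j$. If $s_j=1$, adding $2^j$ causes a carry into some position $i>j$, and

$$\beta_{s+2^j}-\beta_s=\gamma_i-\sum_{k=j}^{i-1}\gamma_k\ \ge\ \gamma_{j+1}-\gamma_j=(N+1)\gamma_j .\tag{7}$$

The case $j=0$ gives the first claim.

If $z_j$ has no root edge yet, then $s_j=0$ and its edges cost $N\gamma_j\le\beta_0\le\beta_s$. Otherwise let $s'\le s$ be the last stage in which it received one.

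If $s_j=1$, then $s$ and $s'$ differ only in positions below $j$. Hence

$$\beta_s+\gamma_0\le\beta_{s'}+\gamma_0+\sum_{k<j}\gamma_k\le\beta_{s'}+\gamma_j,$$

which is the cost of the root edges of $z_j$.

If $s_j=0$, then $s\ge s'+2^j$. The edges of $z_j$ cost $\beta_{s'}+(N+1)\gamma_j$, which is at most $\beta_s$ by (7). □

The lemma also shows that every new root edge of a control has positive cost, since the digit of that control was zero in the preceding stage.

The intervals $J_s=(\beta_s,\beta_s+\gamma_0)$, for $0\le s<Q$, are disjoint and lie below $\sigma$. To find the densities in $J_s$ after stage $s$, we contract into the root the controls with $s_j=1$ and delete the other controls. What remains is a star in which each worker is joined to the root at total cost $\beta_s$.

### 6.2 The Number of Breakpoints

**Theorem 6.1** *For all sufficiently large $n$ and all $m\ge n\log n$, there is a graph with at most $n$ vertices and $m$ edges whose robustness function has $\Omega(mn)$ breakpoints. Its weights and costs are integers of $O(\log^2m)$ bits. If $m\le n^2$, the graph can be taken to be simple.*

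**Proof.** Take $\gamma_0=N+1$. For $i=1,\dots,N$, add $i$ to the cost of the first root edge of the $i$th worker. After stage $s$, the numbers $\beta_s+1,\dots,\beta_s+N$ are then densities in $J_s$. So there are at least $NQ$ breakpoints. Choose $N=\Theta(n)$ and $Q=\Theta(m)$ with small enough constants. Every cost is $O(Q\gamma_h)$ and so has $O(\log^2m)$ bits.

If $m\le n^2$, we may take $Q\le N^2$. All parallel edges are root edges. Replace the root by a path of $N$ vertices, and replace each other vertex with $k$ root edges by a path of $\lceil k/N\rceil$ vertices. Spread the root edges over distinct pairs of ends, and give the path edges weight 0 and cost $\beta_Q$. This adds $O(N)$ vertices and edges. By Lemma 6.1(1), it preserves all densities below $\beta_Q$. □

### 6.3 Dense Graphs

For dense graphs, the time bound of Theorem 4.2 exceeds the largest possible output size by a factor of about $n$. The counter also gives evidence that this gap is hard to close.

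**Theorem 6.2** *Let $0<\xi<1$. Suppose that the robustness function for minimum spanning trees can be computed in $O(n^{4-2\xi})$ time on graphs with $n$ vertices, $O(n^2)$ edges, and integer data of $O(\log^2n)$ bits. Then a 4-clique in an $N$-vertex graph can be detected in $N^{4-2\xi}\log^{O(1)}N$ time.*

**Proof.** Let $H$ be the given simple graph, with $Q\ge1$ edges numbered $0,\dots,Q-1$. Put $L=2N$ and $\gamma_0=(N+3)L$, and build the counter with the vertices of $H$ as workers. We extend it as follows.

- In stage 0, add the edges of $H$ with cost 1. For each vertex $a$ of $H$, add a new control $y_a$, joined at cost $L$ to every neighbor of $a$ in $H$.
- In stage $s<Q$, let $ab$ be edge number $s$ of $H$. Add root edges that bring the root costs of $y_a$ and $y_b$ to $\beta_s+3L$ each.
- In stage $Q$, the new controls also receive root edges of cost $\beta_Q$.

The result has $O(N)$ vertices and $O(N^2)$ edges. All costs outside $H$ are multiples of $L$.

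At stage $s$, call $y_a$, $y_b$, and the $z_j$ with $s_j=1$ *high*, and call the other controls *low*. High controls have root cost at least $\beta_s+3L$. Low controls have total cost at most $\beta_s$. For the $z_j$ this is Lemma 6.2. A low control $y_v$ has total cost at most $NL\le\beta_0$ if it has no root edge, and otherwise at most $\beta_{s'}+3L+NL\le\beta_s$ for some $s'<s$.

Let $J'_s=(\beta_s+2L,\beta_s+3L)$. This interval contains no multiple of $L$. We first show that no stage $s'\ne s$ has a density in it.

- If $s'<s$, delete the controls that are low at stage $s'$. Each worker then has total cost at most $\beta_{s'}+2L+N\le\beta_s$ and can be deleted.
- If $s<s'<Q$, contract into the root first the high controls and then the workers.

In both cases a star remains whose densities are multiples of $L$. Stage $Q$ has no density below $\beta_Q$.

At stage $s$ itself, contract the high controls and delete the low ones. Put $d=\beta_s+2L$. There remain $H$ and the root. Common neighbors of $a$ and $b$ are joined to the root at cost $d$, and the other workers at cost at most $d-L$. The largest density of this graph is the largest ratio $c(X)/r(X)$, and it is attained by a connected edge set. It is at most $d+N<d+L$.

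If two common neighbors are adjacent, their triangle with the root has ratio $d+1/2$. Then the largest density lies in $J'_s$. Otherwise, charge each edge of $H$ to an end that is not a common neighbor. No worker is charged more than $N\le L$, so a connected set containing the root has ratio at most $d$. A connected set avoiding the root has ratio at most $N\le d$.

Hence $H$ has a 4-clique if and only if the reciprocal of some slope of the robustness function lies in some $J'_s$. One scan of the output decides this. □

All known algorithms that detect 4-cliques in $N^{4-\Omega(1)}$ time use fast matrix multiplication.

## 7 Conclusions

### 7.1 Summary of Results

The continuous robustness function is determined by the densities of the sets $E_1,\dots,E_p$, and these can be maintained as the elements arrive. For arbitrary matroids this gives a randomized approximation, with a nearly linear number of tests when $\varepsilon$ is fixed and the cost ratio is polynomially bounded. For graphs it gives an exact algorithm with one parametric flow per edge. When $m\ge n\log n$, the largest possible number of breakpoints is $\Theta(mn)$, both for graphs and for general matroids.

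### 7.2 Directions for Future Research

For graphs with $\Theta(n)$ edges, Theorem 6.1 applied to fewer vertices gives $\Omega(n^2/\log n)$ breakpoints, while the upper bound is $O(n^2)$. We do not know which is correct. It is also open whether Theorem 3.1 can be made deterministic and independent of $C$. Finally, Theorem 6.2 leaves room for a faster exact algorithm on dense graphs based on matrix multiplication.
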